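# A Short Convergence Proof for the Inexact Variable Metric Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gonçalves, Gonçalves and Menezes introduced an inexact variable metric method, with a max-type nonmonotone line search, for minimizing a continuously differentiable function over a closed convex set. They proved that its limit points are stationary if the initial level set is bounded, the metrics and their inverses are uniformly bounded, and the relative error parameters do not exceed a constant smaller than one. We give a short, self-contained proof of this theorem. The nonmonotonicity is handled by one scalar inequality, which bounds each step in terms of the decrease of the line search reference value. The proof needs no continuity property of the subproblem solutions, and no subsequence other than the one defining the limit point. It also shows that the assumption on the level set can be dropped.

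**Keywords:** Convex-constrained optimization; inexact variable metric method; nonmonotone line search; global convergence.

## 1 Introduction

Let $C\subseteq\mathbb{R}^n$ be nonempty, closed and convex, and let $f:\mathbb{R}^n\to\mathbb{R}$ be continuously differentiable. We are interested in the problem

$$\min_{x\in C} f(x) \tag{1}$$

and in its stationary points, that is, the points $x_*\in C$ with $\langle\nabla f(x_*),y-x_*\rangle\ge 0$ for every $y\in C$. The spectral projected gradient method [1] and its inexact variable metric extensions [2, 3] look for such points through iterations $x_{k+1}=x_k+\alpha_kd_k$. The stepsize comes from the line search of Grippo, Lampariello and Lucidi [4], which compares trial values of $f$ with the reference value

$$F_k:=\max\{f(x_{k-j}) : 0\le j\le\min\{k,M-1\}\}, \tag{2}$$

where $M\ge1$ is a fixed integer. In the method of Gonçalves, Gonçalves and Menezes [3], the direction $d_k$ solves a quadratic subproblem up to a relative error. Their main result [3, Theorem 2], restated as Theorem 3 below, says that all limit points are stationary if the initial level set is bounded, the metrics and their inverses are uniformly bounded, and the error parameters stay uniformly below one.

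The main difficulty is that $F_k$ need not decrease at every iteration. Its convergence directly controls only the steps that lead to an index $l(k)$ attaining the maximum in (2). The classical remedy [4] proves by induction on $j$ that, along each shifted sequence $l(k)-j$, the steps vanish and the function values have the same limit as $F_k$. The proof in [3] refers to [4] for this part. It then compares $d_k$ with the exact solution of the subproblem and shows that this solution is continuous in the point and the metric. It concludes with two cases, involving four further subsequences.

The induction of [4] remains the usual tool; see [6], [9, Proposition 1], [7, Lemma 3.7] and [5, Proposition 4.1]. Two other arguments are particularly relevant here. For the projected gradient method, Olikier and Waldspurger [8, Section 5.2] use compactness to show that the successors of a convergent subsequence have the same limit, with no assumption on the level set.

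Closest to our work is a result of Jia and Wang [5, Proposition 5.1] on a proximal gradient method. In our notation, it bounds $\|x_{k+1}-x_k\|^2$ by a multiple of $F_k-F_{k+M}$, for large $k$ with $x_k$ in a bounded set. Its proof compares consecutive gaps $F_k-f(x_j)$ with $k$ fixed, and we use the same device. Their estimate, however, requires a locally Lipschitz gradient, which is not assumed in [3]. It is also derived after the induction of [4], whose conclusion it invokes. A related bound, under an additional gap condition, appears in [9, Proposition 3].

Our goal is to prove the theorem of [3] directly. We observe that consecutive gaps can be compared using only a Lipschitz constant $G$ of $f$ itself, which exists on every ball. This gives

$$a\|x_{k+1}-x_k\|^2\le \underbrace{\varphi\circ\cdots\circ\varphi}_{M-1\text{ times}}\,(F_k-F_{k+M}),\qquad \varphi(t)=t+G\sqrt{t/a},$$

for a constant $a>0$. The inequality replaces both the limits along shifted sequences and the compactness argument. Once the steps are known to vanish, the classical mean value argument for a rejected stepsize shows that $d_k\to0$ along any convergent subsequence. Stationarity then follows by taking the limit in the inexactness criterion itself.

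Section 2 recalls the method and contains the complete proof. Section 3 gives two by-products, and Section 4 closes the paper.

## 2 The method and its convergence analysis

Fix $L>1$, and denote by $\mathbb{B}$ the set of symmetric $n\times n$ matrices with all eigenvalues in $[1/L,L]$. Thus

$$\langle d,Bd\rangle\ge \|d\|^2/L\quad\text{and}\quad\|Bd\|\le L\|d\|,\qquad \forall\,B\in\mathbb{B},\ d\in\mathbb{R}^n. \tag{3}$$

The matrices allowed in [3] are symmetric positive definite, with $\|B\|\le L$ and $\|B^{-1}\|\le L$ in a sub-multiplicative norm. Such a norm dominates the spectral radius, so all of them belong to $\mathbb{B}$.

Written in terms of the directions, the method of [3] is the following.

**Algorithm 1.** Choose $x_0\in C$, $B_0\in\mathbb{B}$, $\tau\in(0,1)$, an integer $M\ge1$ and nonnegative numbers $\theta_k$. For $k=0,1,2,\dots$:

1. **(Direction)** Find $d_k$ such that $x_k+d_k\in C$ and
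$$\langle B_kd_k+\nabla f(x_k),\,y-x_k-d_k\rangle\ge-\theta_k^2\langle d_k,B_kd_k\rangle,\qquad\forall\,y\in C. \tag{4}$$

2. **(Stopping test)** Stop if $d_k=0$.

3. **(Line search)** With $F_k$ as in (2), let $\alpha_k$ be the first $\alpha$ among $1,\frac12,\frac14,\dots$ for which
$$f(x_k+\alpha d_k)\le F_k+\tau\alpha\langle\nabla f(x_k),d_k\rangle, \tag{5}$$
and set $x_{k+1}=x_k+\alpha_kd_k$.

4. **(Metric)** Choose any $B_{k+1}\in\mathbb{B}$.

**Remark 1.** Condition (4) is criterion (17) of [3], with the approximate solution written as $x_k+d_k$. It can always be met, because the minimizer of $\frac12\langle d,B_kd\rangle+\langle\nabla f(x_k),d\rangle$ subject to $x_k+d\in C$ makes its left-hand side nonnegative.

Throughout the rest of the paper we assume, as in [3], that $\theta_k\le\bar\theta$ for all $k$, where $\bar\theta\in[0,1)$. We set

$$c:=(1-\bar\theta^2)/L>0.$$

We begin with two standard estimates: $d_k$ is a descent direction, and a stepsize can be rejected only if the gradient varies enough along the trial step.

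**Proposition 1.** *Let $x_k\in C$, and let $d_k\neq0$ be given by Step 1. Then*

$$\langle\nabla f(x_k),d_k\rangle\le-c\|d_k\|^2. \tag{6}$$

*If $\alpha>0$ violates (5), then there is a point $\xi$ such that*

$$\|\xi-x_k\|\le\alpha\|d_k\|\qquad\text{and}\qquad(1-\tau)c\,\|d_k\|\le\|\nabla f(\xi)-\nabla f(x_k)\|. \tag{7}$$

*Proof.* Taking $y=x_k$ in (4) gives $\langle\nabla f(x_k),d_k\rangle\le-(1-\theta_k^2)\langle d_k,B_kd_k\rangle$, and (6) follows from (3).

Suppose that $\alpha$ violates (5). Since $F_k\ge f(x_k)$, the mean value theorem provides $\xi$ between $x_k$ and $x_k+\alpha d_k$ with

$$\alpha\langle\nabla f(\xi),d_k\rangle=f(x_k+\alpha d_k)-f(x_k)>\tau\alpha\langle\nabla f(x_k),d_k\rangle .$$

By (6), this yields $\langle\nabla f(\xi)-\nabla f(x_k),d_k\rangle\ge(1-\tau)c\|d_k\|^2$. The Cauchy–Schwarz inequality gives (7). $\square$

Inequality (6) is [3, (20)], where the factor $L$ should read $1/L$.

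As $\nabla f$ is continuous, (7) is impossible for small $\alpha$, so the line search terminates. Moreover, $x_{k+1}\in C$ by convexity. Hence Algorithm 1 is well defined. From (5), (6) and $\alpha_k\le1$ we obtain

$$f(x_{k+1})\le F_k-\tau c\|x_{k+1}-x_k\|^2,\qquad\text{and so}\qquad F_{k+1}\le\max\{F_k,f(x_{k+1})\}=F_k. \tag{8}$$

The next estimate is the core of the proof. By (8), a later step that ends with a function value close to $F_k$ is short, so it also started with a value close to $F_k$. We quantify this and apply it at most $M-1$ times. Below, $\varphi^{\circ i}$ is the $i$-fold composition of $\varphi$, and $\varphi^{\circ0}$ is the identity.

**Proposition 2.** *Suppose that Algorithm 1 does not stop, and fix $k\ge0$. Let $G$ be an upper bound for $\|\nabla f\|$ on a ball containing $x_{k+1},\dots,x_{k+M}$, and put $\varphi(t):=t+G\sqrt{t/(\tau c)}$ for $t\ge0$. Then*

$$\tau c\,\|x_{k+1}-x_k\|^2\le\varphi^{\circ(M-1)}(F_k-F_{k+M}). \tag{9}$$

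*Proof.* Let $g_j:=F_k-f(x_j)$. For $j\ge k$ we have $F_j\le F_k$, so (8) gives $\tau c\|x_{j+1}-x_j\|^2\le g_{j+1}$. Therefore, by the mean value theorem,

$$0\le g_j\le g_{j+1}+G\|x_{j+1}-x_j\|\le\varphi(g_{j+1}),\qquad k<j<k+M.$$

By (2), $F_{k+M}=f(x_{k+i})$ for some $i\in\{1,\dots,M\}$, that is, $g_{k+i}=F_k-F_{k+M}$. Since $\varphi$ is increasing and $\varphi(t)\ge t$,

$$\tau c\|x_{k+1}-x_k\|^2\le g_{k+1}\le\varphi^{\circ(i-1)}(g_{k+i})\le\varphi^{\circ(M-1)}(F_k-F_{k+M}).\qquad\square$$

We can now prove [3, Theorem 2].

**Theorem 3.** *Suppose that $\theta_k\le\bar\theta<1$ for all $k$ and that $C_0:=\{x\in C: f(x)\le f(x_0)\}$ is bounded. If Algorithm 1 stops, its last iterate is stationary for (1). Otherwise, all limit points of $\{x_k\}$ are stationary for (1).*

*Proof.* If $d_k=0$, then (4) says that $x_k$ is stationary. Suppose that the algorithm does not stop.

By (8), $f(x_k)\le F_k\le F_0=f(x_0)$, so all iterates lie in the compact set $C_0$. The nonincreasing sequence $\{F_k\}$ is thus bounded below, and $F_k-F_{k+M}\to0$. Apply Proposition 2 with $G$ equal to the maximum of $\|\nabla f\|$ on a closed ball containing $C_0$. Since $\varphi$ is continuous and $\varphi(0)=0$, we get

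$$\|x_{k+1}-x_k\|\to0. \tag{10}$$

If $\alpha_k=1$, then $d_k=x_{k+1}-x_k$, and we put $\xi_k:=x_k$. Otherwise $2\alpha_k$ was rejected, and we let $\xi_k$ be the point given by (7) for $\alpha=2\alpha_k$. Either way,

$$\|\xi_k-x_k\|\le2\|x_{k+1}-x_k\|,\qquad \|d_k\|\le\|x_{k+1}-x_k\|+\frac{\|\nabla f(\xi_k)-\nabla f(x_k)\|}{(1-\tau)c}. \tag{11}$$

Let $x_k\to x_*$ along an infinite index set $K$; then $x_*\in C$. By (10) and (11), $\xi_k\to x_*$ along $K$. Continuity of $\nabla f$ and (11) now give $d_k\to0$ along $K$, and $B_kd_k\to0$ along $K$ by (3). For each fixed $y\in C$, the limit of (4) along $K$ is therefore $\langle\nabla f(x_*),y-x_*\rangle\ge0$. $\square$

## 3 Consequences of the step estimate

Proposition 2 needs a gradient bound only on a ball containing $M$ consecutive iterates. This allows us to remove the assumption on the level set, as Olikier and Waldspurger [8] did for the projected gradient method. The idea of propagating boundedness from a convergent subsequence to its successors is theirs.

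**Corollary 4.** *If $\theta_k\le\bar\theta<1$ for all $k$, then the conclusions of Theorem 3 hold even when $C_0$ is unbounded, although limit points need not exist in that case.*

*Proof.* Suppose that the algorithm does not stop and that $x_k\to x_*$ along $K$. Boundedness of $C_0$ served only to prove (10), and (10) was used only along $K$.

Since $F_k\ge f(x_k)$ and $f(x_k)\to f(x_*)$ along $K$, the nonincreasing sequence $\{F_k\}$ is bounded below. Hence $F_k-F_{k+M}\to0$. By (6) and the Cauchy–Schwarz inequality,

$$\|x_{j+1}-x_j\|\le\|d_j\|\le\|\nabla f(x_j)\|/c,\qquad\forall\,j\ge0.$$

Thus, if $\{x_{k+i}\}_{k\in K}$ is bounded, so is $\{x_{k+i+1}\}_{k\in K}$. It follows that one ball contains $x_{k+1},\dots,x_{k+M}$ for all $k\in K$. Then (9) holds with the same $\varphi$ for all $k\in K$, which gives (10) along $K$. $\square$

Because (9) is explicit, it also yields a quantitative form of (10).

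**Corollary 5.** *Under the assumptions of Theorem 3, if Algorithm 1 does not stop, then*

$$\sum_{k=0}^\infty\|x_{k+1}-x_k\|^{2^M}<\infty.$$

*Proof.* Take $G$ as in the proof of Theorem 3. As $t\downarrow0$ we have $\varphi(t)=O(t^{1/2})$, and hence $\varphi^{\circ(M-1)}(t)=O(t^{1/2^{M-1}})$. Raising (9) to the power $2^{M-1}$ gives $\|x_{k+1}-x_k\|^{2^M}=O(F_k-F_{k+M})$. By telescoping, $\sum_k(F_k-F_{k+M})\le M(F_0-\lim_kF_k)<\infty$. $\square$

## 4 Final remark

The convergence theorem of [3] follows from the descent estimate (6), the rejected-stepsize estimate (7) and the step bound (9). The memory $M$ enters only as a count of compositions of a scalar function. Proposition 2 uses nothing about the method beyond (8). It therefore applies to any sequence satisfying a max-type quadratic decrease condition of that form for a continuously differentiable function.
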